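# Limits of the Subspace Penalty for Joint Sparse Recovery from Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-penalized sparse learning (SPL) recovers a matrix with $k$ nonzero rows and rank $r$ through a Schatten-$p$ proxy for a rank criterion that is exact with $2k-r+1$ measurements. We determine how much of this guarantee survives at $p>0$ for $m\ge 2k-r+1$ consecutive, noiseless Fourier measurements. The results concern global minimizers and worst-case signals. If $r\le k-2$ and $m<2k$, then for every $0<p\le1$, almost every support carries a signal on which SPL fails for all sufficiently fine grids. If also $m\le 2k-2$, the critical $p$ for sources of fixed separation on the uniform $n$-point grid has order $(\log n)^{-1/2}$. Conversely, let $m\ge m_*$, where $m_*=2k$ for $r\le k-2$ and $m_*=k+2$ for $r=k-1$. As $p\to0$ with $m,k,r$ fixed, the smallest separation that SPL resolves on all grids is $\exp(-\Theta(\beta)/p)$, where
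$$\beta=\frac1k\log\Big(1+\frac{\min\{m-m_*+1,\,k\}}{k-r}\Big)$$
and the implied constants are absolute. Orthonormalizing the data gives the same law with $m_*=2k-r+1$.

**Index Terms:** Joint sparse recovery, multiple measurement vector problem, subspace penalty, Schatten-$p$ quasi-norm, super-resolution.

## I. Introduction

In the multiple measurement vector (MMV) problem, a matrix $X$ with $k$ nonzero rows is to be found from $Y=AX$, where $A\in\mathbb C^{m\times n}$. Suppose that any $m$ columns of $A$ are independent and that $X$ has rank $r$. Then $X$ is the unique sparsest solution whenever
$$m\ge 2k-r+1, \tag{1}$$
and this algebraic bound is sharp [2], [3]. Rank thus lowers the requirement from $2k$ measurements for one snapshot to $k+1$ at full rank, where MUSIC applies.

Ye, Kim and Bresler [1] showed that under (1) the true support minimizes $\operatorname{rank}(Q^*A_I)$ over $|I|\ge k$, where $Q$ spans the noise subspace. They inserted a Schatten-$p$ proxy for this rank into the cost of multiple sparse Bayesian learning. The resulting method, SPL, is justified by the limit $p\to0$, but no rate is given. The rate matters most for consecutive Fourier measurements. There the hypothesis of [1] holds on every frequency grid, so the rank criterion is unaffected by the mesh of the grid or the distance between sources.

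For separable $\ell_p$ penalties, the dependence of the number of measurements on $p$ is known [4], [5], and matrix-dependent thresholds on $p$ exist for the MMV problem [6]. These arguments do not cover SPL, whose penalty is non-separable and depends on the data. For Fourier measurements, the standard convex guarantees require a separation of order $1/m$ [7], [8]. A log-determinant proxy was observed to improve resolution in [9]. Prony-type methods and certain weighted convex programs [10] need no separation on exact data, so the limits below belong to the penalty rather than to the inverse problem. We know of no earlier resolution bound, in either direction, for SPL.

The first contribution of this paper is to show that no positive $p$ retains (1) on fine grids. Once $r\le k-2$, SPL needs $2k$ measurements, exactly as many as for one snapshot (Theorem 3.2). For $2k-r+1\le m\le2k-2$ and sources of fixed separation, $p$ must decrease like $(\log n)^{-1/2}$ on the uniform $n$-point grid, and this rate suffices (Theorem 5.1).

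The second contribution is the resolution of SPL when there are enough measurements (Theorem 5.3). It is exponential in $1/p$, uniformly over grids and amplitudes. We find the exponent within absolute constant factors for all $m,k,r$, and within $1+o(1)$ when $r=k-1$ and $k\to\infty$. We also prove that orthonormalizing the data restores (1).

Three ingredients come from earlier work. Nearly rank-one signals were used in [3] to show that mixed norms are rank blind. Divided differences on a cluster are the standard hard signals of super-resolution [11], [12]. Orthonormalization is familiar from rank-aware methods [3], [13].

### A. Notation

A *grid* is a finite subset of the unit circle $\mathbb T$. The columns of $A$ are
$$\mathbf a(\omega)=m^{-1/2}(1,\omega,\dots,\omega^{m-1})^T$$
for $\omega$ in the grid. The complex signal $X$ has rows $\mathbf x^\omega$, support $S$ of size $k$, and rank $r$. Its *separation* $\Delta$ is the smallest Euclidean distance between points of $S$, and $\operatorname{cond}(X)=\sigma_1(X)/\sigma_r(X)$. We put $d=k-r$ and assume (1), $r\geq 1$, $d\ge1$ and $0<p\le1$ throughout.

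We write $\|M\|_p^p=\sum_j\sigma_j(M)^p$, and $P_M^\perp$ is the projection onto the orthogonal complement of the range of $M$. For $W\subset\mathbb T$, let $\Lambda_W(\omega)=\prod_{\zeta\in W}(\omega-\zeta)$. The norm $\|R\|$ of a polynomial is the Euclidean norm of its coefficients. If $\deg R<m$, then $R$ defines a linear functional on $\mathbb C^m$ by $\langle R,\mathbf a(\omega)\rangle=R(\omega)$, of norm $\sqrt m\|R\|$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change between occurrences.

## II. SPL: A Review

### A. The Cost Function

For a matrix $B$ with columns $\mathbf b_\omega$, define
$$g_B(Z)=\inf_\gamma\Big\{\sum_\omega\frac{\|\mathbf z^\omega\|^2}{\gamma_\omega}+\|B\Gamma^{1/2}\|_p^p\Big\},\qquad \Gamma=\operatorname{diag}(\gamma). \tag{2}$$
It suffices to take $\gamma$ positive on $\operatorname{supp}Z$ and zero elsewhere, with the sum restricted to $\operatorname{supp}Z$. If $\mathbf b_\omega\ne0$ on that support, the infimum is attained, because the cost diverges when a weight tends to $0$ or $\infty$.

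The noiseless SPL problem of [1] is
$$\min_Z g_B(Z)\quad\text{subject to }AZ=Y,\qquad B=P_Y^\perp A. \tag{3}$$
In [1] the second term of (2) is multiplied by the number of snapshots, which only rescales $g_B$. We say that SPL *recovers* $X$ if $X$ is the unique minimizer of (3). In the omitted case $r=k$, recovery always holds, since $X$ is the only feasible point of cost zero.

Optimizing the common scale of the weights gives
$$\inf_{t>0}\big(u/t+t^{p/2}v^p\big)=\chi_p(\sqrt u\,v)^s,\qquad s=\frac{2p}{2+p}, \tag{4}$$
where $\chi_p=\inf_{t>0}(1/t+t^{p/2})\in[1,2]$. Note that $s<p<2s$.

### B. Role of the Two Exponents

We use two classical inequalities [14]. Rotfel'd's inequality states that $\|M+M'\|_p^p\le\|M\|_p^p+\|M'\|_p^p$ for $0<p\le1$. Weyl's majorant theorem states that the eigenvalues of a square matrix satisfy $\sum_j|\lambda_j(M)|^p\le\|M\|_p^p$.

**Lemma 2.1.**

(a) The function $g_B$ is nondecreasing in each row norm, homogeneous of degree $s$, and subadditive. If the columns of $B$ on $\operatorname{supp}Z$ have rank at most one, then $g_B(Z)=\chi_p(\sum_\omega\|\mathbf b_\omega\|\|\mathbf z^\omega\|)^s$.

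(b) If $\|\mathbf b'_\omega-\mathbf b_\omega\|\le\varepsilon\|\mathbf b_\omega\|$ on $\operatorname{supp}Z$, then
$$g_{B'}(Z)\le(1+|\operatorname{supp}Z|\,\varepsilon^p)\,g_B(Z).$$

(c) Let the vector $\mathbf x$ have support $H$, with $\mathbf b_\omega\neq0$ on $H$, and let $\mathbf v$ vanish on $H$. With $\Pi=P_{B_H}^\perp$,
$$0\le g_B(\mathbf x+\varepsilon\mathbf v)-g_B(\mathbf x)-\varepsilon^sg_{\Pi B}(\mathbf v)=o(\varepsilon^s)\qquad(\varepsilon\downarrow0).$$
The inequality holds for every $\varepsilon>0$.

*Proof.* (a) Monotonicity is clear, and homogeneity follows from (4). For subadditivity, add the two weight vectors. Then use
$$\frac{\|\mathbf z+\mathbf z'\|^2}{\gamma+\gamma'}\le\frac{\|\mathbf z\|^2}{\gamma}+\frac{\|\mathbf z'\|^2}{\gamma'}$$
and Rotfel'd's inequality with exponent $p/2$. In the rank-one case, $\|B\Gamma^{1/2}\|_p^2=\sum\gamma_\omega\|\mathbf b_\omega\|^2$, so (4) and Cauchy–Schwarz give the formula.

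(b) Replacing one column adds at most $(\varepsilon\sqrt{\gamma_\omega}\|\mathbf b_\omega\|)^p\le\varepsilon^p\|B\Gamma^{1/2}\|_p^p$ to (2).

(c) Split the rows according to the range of $B_H$ and its complement, and the columns according to $H$ and its complement. Then $B\Gamma^{1/2}$ is block upper triangular. Singular value decompositions of the two diagonal blocks produce a triangular submatrix with their nonzero singular values on its diagonal. By Weyl's theorem,
$$\|B\Gamma^{1/2}\|_p^p\ge\|B_H\Gamma_H^{1/2}\|_p^p+\|\Pi B\Gamma^{1/2}\|_p^p.$$
This proves the inequality.

For the upper bound, use optimal weights for $\mathbf x$ on $H$ and weights $\varepsilon^{2s/p}\gamma'$ elsewhere, with $\gamma'$ fixed. Apply Rotfel'd's inequality to $B=(I-\Pi)B+\Pi B$. The Gram matrix of the first part is positive definite on the range of $B_H$ and is perturbed by $O(\varepsilon^{2s/p})$. Its contribution therefore changes by $o(\varepsilon^s)$. The other new terms equal $\varepsilon^s$ times the cost of $(\mathbf v,\gamma')$ for $\Pi B$. Take the infimum over $\gamma'$. ∎

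## III. Loss of the Rank Advantage

### A. Key Observation

By Lemma 2.1, a weak source of amplitude $\varepsilon$ costs order $\varepsilon^s$. Moving strong sources by $\varepsilon$ costs only $O(\varepsilon^p)$, even when the movement raises the rank. Since $s<p$, SPL prefers to absorb a weak source into small displacements of strong ones.

Displacements must be real, so in this section we use the centered columns $\tilde{\mathbf a}(t)=e^{-i(m-1)t/2}\mathbf a(e^{it})$. The phase factors do not affect (3). These vectors and their derivatives lie in the $m$-dimensional real space $\{\mathbf v:v_{m-1-j}=\bar v_j,\ 0\le j<m\}$.

**Lemma 3.1.** Partition $S=H\cup W$ with $r<|H|<k$, let $F\subset\mathbb T\setminus S$ be finite, and put $\Pi=P_{A_H}^\perp$. Write the points as $e^{it_j}$. Suppose that
$$\sum_{W}\alpha_j\tilde{\mathbf a}(t_j)=\sum_H\big(\lambda_j\tilde{\mathbf a}(t_j)+\mu_j\tilde{\mathbf a}'(t_j)\big)+\sum_F\alpha'_j\tilde{\mathbf a}(t_j) \tag{5}$$
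with real coefficients and every $\alpha_j\ne0$. If $g_{\Pi A}(\alpha')<g_{\Pi A}(\alpha)$, then some $X$ with support $S$ and rank $r$ fails to minimize (3) on every sufficiently fine grid containing $S$.

*Proof.* Choose independent vectors $\mathbf u_1=\mathbf 1_H,\mathbf u_2,\dots,\mathbf u_r$, supported on $H$, whose span contains no coordinate vector. The values of $1,x,\dots,x^{r-1}$ at $|H|$ distinct numbers will do. Let $P_0$ project onto the orthogonal complement of the vectors $A\mathbf u_j$, and put $B_0=P_0A$. Its columns on $S\cup F$ are nonzero, and $P^\perp_{(B_0)_H}B_0=\Pi A$. Define
$$X=[\,\mathbf 1_H+\varepsilon\alpha,\ \varepsilon^2\mathbf u_2,\ \dots,\ \varepsilon^2\mathbf u_r\,].$$
This signal has support $S$ and rank $r$, and $\|P_Y^\perp-P_0\|=O(\varepsilon)$. Lemma 2.1 gives
$$g_B(X)\ge g_{B_0}(\mathbf 1_H)+\varepsilon^sg_{\Pi A}(\alpha)-O(\varepsilon^p). \tag{6}$$

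Suppose that every angle is within $\pi\varepsilon^2$ of the grid. Let $\hat t_j$ be a grid angle nearest to $t_j+\varepsilon\mu_j$ for $j\in H$, and nearest to $t_j$ for $j\in F$. By (5), the first column of $Y$ equals
$$\sum_H(1+\varepsilon\lambda_j)\tilde{\mathbf a}(\hat t_j)+\varepsilon\sum_F\alpha_j'\tilde{\mathbf a}(\hat t_j)+O(\varepsilon^2).$$
Expand the remainder and the other columns of $Y$ on $m$ grid points close to the $m$th roots of unity. These coefficients are $O(\varepsilon^2)$ and cost $O(\varepsilon^{2s})$. By Lemma 2.1(a),(b), the resulting feasible matrix $Z$ satisfies
$$g_B(Z)\le g_{B_0}(\mathbf 1_H+\varepsilon\alpha')+O(\varepsilon^p). \tag{7}$$
Lemma 2.1(c) now shows that $g_B(Z)<g_B(X)$ for small $\varepsilon$. ∎

Relations of the form (5) are explicit when $2|H|+|W|+|F|=m+1$. Put $\Omega=\Lambda_H^2\Lambda_W\Lambda_F$. The divided difference of $\mathbf a$ at the $m+1$ roots of $\Omega$ vanishes, and its coefficient at a simple root $\omega$ is $1/\Omega'(\omega)$. By Hermite interpolation, this linear relation is unique up to a scalar. The $m+1$ centered vectors also have a real relation, by dimension. Hence (5) holds with
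$$|\alpha_j|=|\Omega'(e^{it_j})|^{-1}\ \ (j\in W),\qquad|\alpha'_j|=|\Omega'(e^{it_j})|^{-1}\ \ (j\in F). \tag{8}$$

### B. Failure below $2k$ Measurements

**Theorem 3.2.** Let $r\le k-2$ and $2k-r+1\le m\le 2k-2$. For every $0<p\le1$ and every $k$-point set $S$, there is a rank-$r$ signal with support $S$ that fails to minimize (3) on every sufficiently fine grid containing $S$. If $2\le r\le k-2$ and $m=2k-1$, the same holds for almost every $S$.

*Proof.* Take $W=\{\zeta\}$ and $|H|=k-1$. If $m\le2k-2$, the vectors $\tilde{\mathbf a}(t_j),\tilde{\mathbf a}'(t_j)$, $j\in H$, span the real space above. Thus (5) holds with $\alpha=1$ and $F=\emptyset$. Since $\Pi\mathbf a(\zeta)\ne0$, Lemma 3.1 applies.

If $m=2k-1$, take $F=\{\omega\}$. By (8) and Lemma 2.1(a), the hypothesis of Lemma 3.1 becomes $\psi(\omega)>\psi(\zeta)$, where
$$\psi(\omega)=|\Lambda_H(\omega)|^2/\|\Pi\mathbf a(\omega)\|.$$
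The functional $\Lambda_H$ annihilates $A_H$, so $|\Lambda_H(\omega)|\le C\|\Pi\mathbf a(\omega)\|$. Hence $\psi$ is positive and real analytic on each arc of $\mathbb T\setminus H$ and tends to zero at its ends. It has only finitely many global maximizers. For every other $\zeta$, a suitable $\omega$ exists. ∎

## IV. Recovery Conditions

### A. Localization

A competitor may place atoms arbitrarily close to a source. We therefore compare each source with the sum of the competing atoms in a small disc.

**Lemma 4.1.** Let $\|R_0\|=1$, $\deg R_0\le m$ and $0<\delta\le\Delta/3$. There are discs $D_\zeta$, centered at $\zeta\in S$ and of radius at most $\delta$, with the following property. Suppose that $S'\subseteq S$, that $|S'|+\deg R_0\le K\le m$, and that $A\mathbf v=A\mathbf x$ with $\operatorname{supp}\mathbf x\subseteq S'$. Then for every $\zeta\in S$,
$$\Big\|\sum_{\omega\in D_\zeta}v_\omega\mathbf a(\omega)-x_\zeta\mathbf a(\zeta)\Big\|\le C\delta^{-K}\sum_\omega|v_\omega|\,|\Lambda_{S'}(\omega)R_0(\omega)|.$$

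*Proof.* Divide $\{\delta/2<|w-\zeta|<\delta\}$ into $m+1$ open concentric annuli of equal width. One contains no root of $R_0$. Let its central circle bound $D_\zeta$.

Put $R=\Lambda_{S'}R_0$. On the closed middle third of this annulus, every root $w_0$ of $R$ satisfies $|w-w_0|\ge c\delta\max\{1,|w_0|\}$. By Vieta's formulas, the modulus of the leading coefficient of $R_0$, multiplied by $\prod\max\{1,|w_0|\}$, is at least $2^{-m}$. Hence $|R(w)|\ge c\delta^K$ there.

Integrating over any concentric circle in the middle third, define
$$\mathbf f(\omega)=\frac1{2\pi i}\oint\frac{R(w)-R(\omega)}{w-\omega}\,\frac{\mathbf a(w)}{R(w)}\,dw.$$
This is a vector polynomial of degree less than $m$, independent of the circle. Use the outer circle when $\omega\in D_\zeta$ and the inner circle otherwise. Then $|w-\omega|\ge c\delta$, and Cauchy's formula gives
$$\|\mathbf a(\omega)1_{D_\zeta}(\omega)-\mathbf f(\omega)\|=\Big\|\frac{R(\omega)}{2\pi i}\oint\frac{\mathbf a(w)\,dw}{R(w)(w-\omega)}\Big\|\le C\delta^{-K}|R(\omega)|.$$
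Sum against $\mathbf v-\mathbf x$. This vector annihilates $\mathbf f$, and $R$ vanishes on $\operatorname{supp}\mathbf x$. ∎

### B. Sufficient Conditions

**Theorem 4.2.** There is $c=c(m)>0$ such that, for $p\le1/(2m)$ and any integer $L\ge1$, SPL recovers $X$ in each of the following cases. The grid is arbitrary except in (iii).

(i) $2k+L-1\le m$ and $\Delta^{-(2k+L-1)}\le c\sqrt p\,(1+L/d)^{1/p}$.

(ii) $k+d+L\le m$ and $\operatorname{cond}(X)\,\Delta^{-(k+d+L)}\le c\sqrt p\,(1+L/d)^{1/p}$.

(iii) The grid consists of the $n$th roots of unity, and $(n^p/\Delta)^{k+d}\le c\sqrt p\,(1+1/d)^{1/p}$.

(iv) $d=1$, $k+L<m$ and $\Delta^{-(k+L)}\le c\,(L+1)^{1/p}$.

*Proof.* Suppose that $AZ=Y$, $Z\ne X$ and $g_B(Z)\le g_B(X)$.

*Step 1: Weights and test polynomials.* Choose optimal weights on the rows of $Z$ with $\mathbf b_\omega\ne0$. They determine the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $B\Gamma^{1/2}$. Put
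$$T=\sum_{j>d}\sigma_j^p.$$
By uniqueness under (1), $Z$ has more than $k$ nonzero rows. Thus $B\Gamma^{1/2}$ has rank greater than $d$, and $T>0$.

Choose the remaining weights on $\operatorname{supp}Z$ so large that the cost is at most $g_B(Z)+\eta$, where $\eta>0$ will be specified. Write $\theta_\omega=\|\mathbf z^\omega\|^2/\gamma_\omega$. If a polynomial $R$ of degree less than $m$ annihilates $Y$ and the first $j-1$ left singular vectors of $B\Gamma^{1/2}$, then
$$\Big(\sum_\omega\gamma_\omega|R(\omega)|^2\Big)^{1/2}\le\sqrt m\,\sigma_j\|R\|. \tag{9}$$

Let $\mathbf u_\zeta=(\mathbf x^\zeta)^*/\|\mathbf x^\zeta\|$. For discs supplied by Lemma 4.1 at scale $\delta$, define
$$\mathbf y_\zeta=\sum_{\omega\in D_\zeta}(\mathbf z^\omega\mathbf u_\zeta)\mathbf b_\omega,\qquad t_\zeta=\sum_{\omega\in D_\zeta}\frac{|\mathbf z^\omega\mathbf u_\zeta|^2}{\gamma_\omega},\qquad E(\delta)=\sum_\omega\theta_\omega-\sum_{\zeta\in S} t_\zeta.$$
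The discs are disjoint. Each grid point contributes a nonnegative amount to $E(\delta)$, and a point outside all discs contributes $\theta_\omega$.

*Step 2: Comparison of the costs.* In cases (i)–(iii), take $\eta=pT$. We will find $\kappa\ge1$, $K\le m$ and $V\ge0$ such that
$$\big\|\mathbf y_\zeta-\|\mathbf x^\zeta\|\mathbf b_\zeta\big\|\le C\kappa\delta^{-K}\sigma_{d+L}\sqrt V\qquad(\zeta\in S,\ 0<\delta\le\Delta/3). \tag{10}$$
We first derive its consequences.

Give $X$ the weights $\gamma'_\zeta=\|\mathbf x^\zeta\|^2/(t_\zeta+\eta)$. The matrix with columns $\mathbf y_\zeta/\sqrt{t_\zeta+\eta}$ equals $B\Gamma^{1/2}M$, where the columns of $M$ have disjoint supports and norm at most one. Its $j$th singular value is therefore at most $\sigma_j$. By (10), it differs from $B_S\Gamma'^{1/2}$ in operator norm by at most
$$\nu=C\kappa\delta^{-K}\sigma_{d+L}\sqrt{V/\eta}.$$
Since $B_S$ has rank $d$,
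$$g_B(X)\le\sum_\zeta t_\zeta+k\eta+\sum_{j\le d}(\sigma_j+\nu)^p.$$
Comparing with the cost of $Z$ and using concavity of $x^p$ gives
$$E(\delta)+T\le(k+1)\eta+d\big[(\sigma_{d+L}+\nu)^p-\sigma_{d+L}^p\big].$$
Put $\xi=1+V/T$. As $\sigma_{d+L}^p\le T/L$, we obtain
$$\frac{E(\delta)}T+1\le(k+1)p+\frac dL\Big[\big(C\kappa\delta^{-K}\sqrt{\xi/p}\,\big)^p-1\Big]. \tag{11}$$
Since $p^{-p/2}$ is bounded, this implies
$$E(\delta)\le CT(\kappa\delta^{-K})^p\sqrt\xi. \tag{12}$$
Also $(k+1)p\le1/2$, so $(1-(k+1)p)^{1/p}\ge e^{-2m}$. Taking $\delta=\Delta/3$ in (11) and dropping $E(\delta)$ gives
$$\kappa\Delta^{-K}\sqrt\xi\ge c_0\sqrt p\,(1+L/d)^{1/p} \tag{13}$$
for some $c_0=c_0(m)>0$. It remains to prove (10) and to bound $\xi$.

*Step 3: Cases (i) and (ii).* We choose unit vectors $\mathbf c_1,\dots,\mathbf c_r$ such that each $S_j=\operatorname{supp}(X\mathbf c_j)$ has at most $k'$ points, and each $\mathbf u_\zeta$ is a combination of the $\mathbf c_j$ with coefficients of modulus at most $\kappa$.

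In case (i), an orthonormal basis of the range of $X^*$ gives $k'=k$ and $\kappa=1$.

In case (ii), restrict $X$ to that range and take an $r\times r$ row submatrix $X^J$ of maximal absolute determinant. By Cramer's rule, the entries of $X(X^J)^{-1}$ have modulus at most one. Each of its columns has at most $d+1$ nonzero entries. The columns of $(X^J)^{-1}$ thus have norm at most $\sqrt k/\sigma_r(X)$. Normalizing them gives $k'=d+1$ and $\kappa=\sqrt k\operatorname{cond}(X)$.

In both cases $K=k'+k+L-1\le m$. Inequality (9) with $j=d+L$ requires $k+L-1$ linear conditions. It therefore holds for some $R_0$ with $\|R_0\|=1$ and $\deg R_0\le k+L-1$. Apply Lemma 4.1 to $Z\mathbf c_j$ and $X\mathbf c_j$ with $S'=S_j$. Cauchy–Schwarz then proves (10) with
$$V=\sum_{j=1}^r\sum_\omega\frac{|\mathbf z^\omega\mathbf c_j|^2}{\gamma_\omega}|\Lambda_{S_j}(\omega)|^2.$$

Let $\delta_i=2^{-i}\Delta/3$. We claim that
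$$V\le C\sum_{i\ge0}4^{-i}E(\delta_i). \tag{14}$$
Consider the term $(j,\omega)$ of $V$, and let $\zeta\in S$ be nearest to $\omega$.

- If $|\omega-\zeta|>\delta_0$, the term is at most $C\theta_\omega$, and $\omega$ contributes $\theta_\omega$ to $E(\delta_0)$.
- If $|\omega-\zeta|\le\delta_0$ and $\zeta\notin S_j$, then $\mathbf c_j\perp\mathbf u_\zeta$. The term is at most $C(\theta_\omega-|\mathbf z^\omega\mathbf u_\zeta|^2/\gamma_\omega)$, hence at most $C$ times the contribution of $\omega$ to $E(\delta_0)$.
- If $\zeta\in S_j$ and $\delta_i<|\omega-\zeta|\le\delta_{i-1}$, the term is at most $C4^{-i}\theta_\omega$, and $\omega$ contributes $\theta_\omega$ to $E(\delta_i)$.
- If $\omega=\zeta\in S_j$, the term is zero.

This proves (14).

The hypothesis, with $c\le1$, gives $(\kappa\delta_i^{-K})^p\le C2^{i/2}$. Thus (12) and (14) imply $\xi\le C\sqrt\xi$, so $\xi\le C$. This contradicts (13) when $c$ is small enough.

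*Step 4: Case (iii).* Take $L=\kappa=1$ and $K=k+d<m$. Choose $R_0$ of norm one and degree at most $d$ so that $\Lambda_SR_0$ annihilates the first $d$ left singular vectors. It annihilates $Y$ automatically. Lemma 4.1, applied to $Z\mathbf u_\zeta$ and $X\mathbf u_\zeta$, and (9) give (10) with $V=\sum_{\omega\notin S}\theta_\omega$.

Grid points are at least $4/n$ apart, so $V\le E(1/n)$. By (12), $\sqrt\xi\le Cn^{pK}$. This again contradicts (13).

*Step 5: Case (iv).* Put $K=k+L$ and $\vartheta=\sum_\omega\theta_\omega$. As in Step 4, choose $R_0$ of norm one and degree at most $L$ so that (9) holds for $\Lambda_SR_0$ with $j=L+1$. Let the unit vector $\mathbf w$ span the range of $B_S$. Lemma 4.1 with $\delta=\Delta/3$ yields
$$\sum_{\zeta\in S}\|\mathbf b_\zeta\|\|\mathbf x^\zeta\|\le\sum_\omega|\mathbf w^*\mathbf b_\omega|\|\mathbf z^\omega\|+C\Delta^{-K}\sigma_{L+1}\sqrt\vartheta\le\sqrt\vartheta\,(\sigma_1+C\Delta^{-K}\sigma_{L+1}).$$
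The reverse Minkowski inequality gives
$$\|B\Gamma^{1/2}\|_p\ge\sigma_1+\sigma_2+\big((L+1)^{1/p}-2\big)\sigma_{L+1}.$$
For small $c$, the last coefficient is at least $C\Delta^{-K}$. By (4),
$$g_B(Z)+\eta\ge\chi_p\Big(\sum_{\zeta\in S}\|\mathbf b_\zeta\|\|\mathbf x^\zeta\|+\sqrt\vartheta\,\sigma_2\Big)^s.$$
The term $\sqrt\vartheta\,\sigma_2$ stays bounded away from zero as $\eta\to0$. Lemma 2.1(a) then gives $g_B(Z)>g_B(X)$, a contradiction. ∎

## V. The Resolution of SPL

### A. Dependence on the Grid

**Theorem 5.1.** Let $r\le k-2$, $2k-r+1\le m\le2k-2$ and $0<\Delta_0\le1/k$. There are $c,C>0$, depending only on $m$ and $\Delta_0$, such that the following hold on the grid of $n$th roots of unity for all large $n$.

(a) If $p\le c/\sqrt{\log n}$, SPL recovers every signal with $k$ nonzero rows, rank $r$ and separation at least $\Delta_0$.

(b) If $C/\sqrt{\log n}\le p\le1$, every $k$-point support of separation at least $\Delta_0$ carries a rank-$r$ signal that does not minimize (3).

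*Proof.* In (a), $n^p\le e^{c^2/p}$, so Theorem 4.2(iii) applies when $c$ is small and $n$ is large.

For (b), use the construction of Theorem 3.2 with $\alpha=1$, $F=\emptyset$ and $\varepsilon=n^{-1/2}$. The supports of separation at least $\Delta_0$ form a compact set. On this set, the minimum-norm coefficients in (5) are bounded, while $\sigma_k(A_S)$, the column norms of $(B_0)_S$ and $\|\Pi\mathbf a(\zeta)\|$ are bounded below. Inequalities (6) and (7) use only the nonasymptotic parts of Lemma 2.1, so their constants are uniform in $p$ and $S$. Hence
$$g_B(X)-g_B(Z)\ge c_1\varepsilon^s-C_1\varepsilon^p.$$
Since $p-s\ge p^2/3$, the right side is positive once $p^2\log n$ exceeds a constant. ∎

### B. Clustered Sources

We next bound the resolution when there are enough measurements. Fix $\rho>1$, put $\tau=\rho^{-1/p}$, and let
$$S=\{e^{-ij\tau}:0\le j<k\},\qquad F=\{e^{ij\delta}:1\le j\le n'\},\qquad n'\le m. \tag{15}$$
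We use either $\delta=1/m$ or $\delta=(1-1/k)^{1/p}$. In the second case we require $\rho>k/(k-1)$. Thus $\tau/\delta\to0$ as $p\to0$ in both cases.

**Lemma 5.2.** Let $P$ be an orthogonal projection. All objects below may depend on $p$.

(a) Let $\|G\|\le C$ and $\deg G\le m-q$. Suppose that $GR$ annihilates $\ker P$ whenever $\deg R<q$, and that $|G(\zeta)|\|\mathbf x^\zeta\|\ge c\tau^{-(k-1)}$ at $q\geq1$ points of $S$. Then
$$\liminf_{p\to0}g_{PA}(X)\ge q\rho^{\,k-(q+1)/2}.$$

(b) Suppose that $P\mathbf a(\zeta)=0$ at $h\ge0$ points of $S$ and that $\operatorname{rank}(PA_F)\le q'$. Let $Z$ be supported on $F$, with row norms at most $C\delta^{-(k+h-1)}$. Then $\limsup_{p\to0}g_{PA}(Z)$ is at most $q'$ for the first choice of $\delta$, and at most $ek$ for the second.

*Proof.* (a) Weights of total cost $J$ satisfy $\gamma_\zeta\ge\|\mathbf x^\zeta\|^2/J$. On the $q$ given points, consider the square matrix $(\zeta^jG(\zeta)\sqrt{\gamma_\zeta})$, $0\le j<q$. It is obtained from $PA\Gamma^{1/2}$ by selecting columns and applying a map of norm at most $C$. Vandermonde's determinant and the arithmetic–geometric mean inequality give
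$$J\ge q\big(cJ^{-1/2}\tau^{-(k-1)+(q-1)/2}\big)^p.$$
The claim follows.

(b) Interpolate $\mathbf a$ at the $h$ given points and at $j$ points of $F$. The remainder on $F$ is $O(\delta^{h+j})$, so $\sigma_{j+1}(PA_F)\le C\delta^{h+j}$. The weights $\gamma_\omega=\delta^{-2(k+h-1)}/p$ give
$$g_{PA}(Z)\le Cp+(C/\sqrt p)^p\sum_{j=0}^{q'-1}\delta^{p(j-k+1)}.$$
For fixed $\delta$, the sum tends to $q'$. For $\delta^p=1-1/k$, it is at most $k(1-1/k)^{-(k-1)}\le ek$. ∎

### C. The Resolution Exponent

Let $\Delta_p$ be the supremum of the separations of signals with $k$ nonzero rows and rank $r$ that SPL does not recover. The supremum is over all grids and all numbers of snapshots. Its largest possible value is $2\sin(\pi/k)$, the separation of equally spaced sources.

Let $\bar\Delta_p\le\Delta_p$ be the same supremum restricted to $Y^*Y=I_r$. This is the resolution of *orthonormalized SPL*, which factors $Y=\bar YM$ with $\bar Y^*\bar Y=I_r$, solves (3) for $\bar Y$, and multiplies the result by $M$.

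**Theorem 5.3.** Fix $1\le r<k$ and $m\ge2k-r+1$, and put
$$\beta(\ell)=\frac1k\log\Big(1+\frac{\min\{\ell,k\}}{k-r}\Big).$$

(a) Let $m_*=k+2$ if $r=k-1$, and $m_*=2k$ otherwise. If $m<m_*$, then $\Delta_p=2\sin(\pi/k)$ for every $0<p\le1$. If $m\ge m_*$, then with $\ell=m-m_*+1$,
$$\frac{\beta(\ell)}4\le\liminf_{p\to0}p\log\frac1{\Delta_p}\le\limsup_{p\to0}p\log\frac1{\Delta_p}\le6\beta(\ell). \tag{16}$$

(b) The bounds (16) hold for $\bar\Delta_p$ with $m_*=2k-r+1$.

(c) If $r=k-1$, all limit points of $p\log(1/\Delta_p)$ and $p\log(1/\bar\Delta_p)$ as $p\to0$ lie between
$$\max_{1\le L<m-k}\frac{\log(L+1)}{k+L}\qquad\text{and}\qquad\frac{\log\min\{m-k,ek\}}{k-1}.$$
The ratio of these bounds tends to one as $k\to\infty$, uniformly in $m\ge k+2$.

*Proof.* The case $m<m_*$ follows from Theorem 3.2.

*Lower bounds.* Take $L=\min\{\ell,k\}$. For (a), apply Theorem 4.2(i) if $d\ge2$ and Theorem 4.2(iv) if $d=1$. The powers of $1/\Delta$ in those conditions are at most $3k$.

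For (b), Lagrange interpolation gives $\sigma_k(A_S)\ge c\Delta^{k-1}$. Orthonormal data therefore have $\operatorname{cond}(X)\le C\Delta^{-(k-1)}$. Theorem 4.2(ii) applies with total power $2k+d+L-1\le4k$.

The lower bound in (c) follows from Theorem 4.2(iv) with arbitrary $L<m-k$.

*Upper bounds.* We use $q=d$ for orthonormal data and $q=d-1$ for unrestricted data with $d\ge2$. In each case, with the corresponding $\ell$, we show that SPL fails on the support (15) for all small $p$ whenever
$$q\rho^{\,k-(q+1)/2}>\min\{q+\ell,\ ek\}. \tag{17}$$
We choose $\delta=1/m$ if the minimum is $q+\ell$, and $\delta=(1-1/k)^{1/p}$ otherwise. In the latter case, (17) gives $\rho>e^{1/(k-1)}>k/(k-1)$, as required.

*Orthonormal data.* Here $q+\ell=m-k$. For the first choice of $\delta$, let $|F|=m-d$ and $G=\Lambda_F$. For the second, let $|F|=m$ and $G=1$. Let $Y$ be an orthonormal basis of the $r$-dimensional space
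$$\{\mathbf y\in\operatorname{range}(A_S):\ \langle GR,\mathbf y\rangle=0\text{ whenever }\deg R<d\},$$
and let $X$ be its representation on $S$.

Consider the vector $x_\zeta=1/(G(\zeta)\Lambda_S'(\zeta))$. Its image $A_S\mathbf x$ lies in this space, because a divided difference of order $k-1$ annihilates polynomials of degree less than $d$. That image is a divided difference of $\mathbf a/G$, which is analytic on a fixed neighborhood of $1$, so it is bounded. Hence $\mathbf x=X\mathbf c$ with $\|\mathbf c\|\le C$, and $\|\mathbf x^\zeta\|\ge c\tau^{-(k-1)}$ on all of $S$. Lemma 5.2(a) bounds $\liminf g_B(X)$ below by the left side of (17).

For the first choice of $\delta$, the polynomials $GR$ form the annihilator of the range of $A_F$. Thus $Y=A_FZ$ with $Z$ bounded, and $\operatorname{rank}(B_F)=m-d-r=m-k$.

For the second choice, the coefficient at $\omega\in F$ of a column $\mathbf y$ of $Y$ is $\langle L_\omega,\mathbf y\rangle$, where $L_\omega$ is the Lagrange polynomial for $F$. Newton interpolation on $S=\{\zeta_0,\dots,\zeta_{k-1}\}$ gives
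$$\langle L_\omega,\mathbf y\rangle=\sum_{j=0}^{k-1}L_\omega[\zeta_0,\dots,\zeta_j]\,\langle\Lambda_{\{\zeta_0,\dots,\zeta_{j-1}\}},\mathbf y\rangle.$$
We have $|L_\omega(w)|\le C$ for $|w-1|\le\delta$. Cauchy's estimate therefore bounds the divided difference of order $j$ by $C\delta^{-j}$, and the row norms of $Z$ are $O(\delta^{-(k-1)})$.

In both cases, Lemma 5.2(b) with $h=0$ bounds $\limsup g_B(Z)$ by the right side of (17). Hence SPL fails for small $p$.

*Unrestricted data with $d\ge2$.* Partition $S$ into $H$ and $W$ with $|H|=h=r+1$ and $|W|=q$, and take $|F|=q+\ell$. Then $2|H|+|W|+|F|=m+1$. Multiplying the relation given by (8) by $\delta^{|F|}$ yields
$$|\alpha_j|\ge c\tau^{-(k+h-1)},\qquad|\alpha'_j|\le C\delta^{-(k+h-1)}.$$
Also $|\Lambda_H|\ge c\tau^h$ on $W$. Apply Lemma 5.2 with $P=\Pi=P_{A_H}^\perp$ and $G=\Lambda_H$. Under (17), it gives $g_{\Pi A}(\alpha')<g_{\Pi A}(\alpha)$ for small $p$. Lemma 3.1 supplies a signal on $S$ that is not recovered.

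The support (15) has separation $2\sin(\tau/2)$. In each case, the upper limit in question is therefore at most
$$\frac{\log\big(\min\{q+\ell,ek\}/q\big)}{k-(q+1)/2}. \tag{18}$$
For $d=1$, the orthonormal construction also covers unrestricted data, and (18) is the upper bound in (c).

In general, the denominator of (18) is at least $k/2$, and $q\ge d/2$. The inequalities $1+2x\le(1+x)^3$ and $2ex\le(1+x)^3$ for $x\geq0$ then bound (18) by $6\beta(\ell)$. Finally, taking $L=\min\{m-k-1,\lceil k/\log k\rceil\}$ proves the last assertion of (c). ∎

## VI. Conclusion

For noiseless consecutive Fourier measurements, the rank criterion behind SPL is exact at $m=2k-r+1$, but its Schatten-$p$ penalty behaves differently. Recovery of all separated signals on all grids at a positive $p$ takes $k+1$ measurements at full rank, $k+2$ at rank $k-1$, and $2k$ at every lower rank. For $r<k$, the resolution from these thresholds onward is exponential in $1/p$. The extra measurements are forced by ill-conditioned signals, and orthonormalizing the data removes the need for them.

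The results concern the global minimizer and do not address noise or the convergence of the alternating iteration. The measurement thresholds are exact. The resolution exponent is determined only within the constants in (16), apart from the asymptotically sharp case $r=k-1$, and its exact value remains open.
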